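# From a local fault to global collapse in the lossless third-order model for synchronous generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the interplay of rotor angles and voltages can turn a local, fully cleared fault into the collapse of an arbitrarily large power grid. We use the lossless third-order model with constant excitation and without shunts or protection devices. Suppose that the grid is lattice-like (volume doubling and a Poincaré inequality), that its parameters are comparable, that generation and consumption are interspersed, and that voltages do not relax much faster than uncoupled machines slip. If the power per machine exceeds a constant multiple of $E_f^2/(X-X')$, then a sufficiently long short circuit in a sufficiently large ball causes permanent loss of synchronism throughout the grid. The constant does not depend on grid size, line strength or inertia, and the radius and duration of the fault do not depend on grid size. With strong lines, such grids can be linearly stable at far higher loads. Examples with weak damping and slow voltages show that the load bound is sharp up to the constant, and that the conclusion fails for frozen voltages and on branching trees. For weakly damped rings we obtain an explicit sufficient threshold.

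> A machine that falls out of step depresses the voltages around it. Lower voltages weaken the forces that hold its neighbors in step, so they may follow. Whether this feedback stops after a few machines or runs through the whole grid cannot be read from the linearized equations. We show that, in a standard model and under stated conditions, it runs through lattice-like grids of any size. No line has to trip, and the fault that starts the process may be removed completely. Stronger lines raise the linear stability limit and enlarge the fault required by our theorem. As long as the voltages remain slow, however, the load at which collapse can spread is bounded in terms of the machines.

## I. Introduction

The third-order model is the simplest description of a synchronous machine with both a rotor angle and a dynamic voltage [2]. Sharafutdinov, Rydin Gorjão, Matthiae, Faulwasser and Witthaut [1] characterized its linearly stable equilibria on lossless networks. They distinguished angle, voltage and mixed instabilities, gave sufficient stability conditions in terms of connectivity, and solved the two-bus system. Their broader aim was to understand how the coupling of angles and voltages limits the operation of a grid.

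Later work added losses to the linear analysis [3] and showed that pure voltage instabilities do not occur for physically consistent parameters [4]. Conditions for the existence of high-voltage steady states are known for related power flow models [5,6]. Large disturbances of third-order machines have been explored mainly by simulation [4,7,8], as has the separation of a grid into several groups [9]. Dynamic cascade models usually keep the voltages fixed and propagate failures by removing lines or nodes [10,11]. The voltage depression near a slipping machine is textbook material [2]. We are not aware of an earlier proof that it can sustain a cascade in a grid of arbitrary size.

Our main result, Theorem 1, gives such a proof for lattice-like grids with arbitrary bounded disorder, under assumptions (H1)–(H4) below. It concerns the full differential equations and takes no limit of small inertia or small damping. The argument has two parts. We first show that a slipping line drains voltage like a shunt, which leads to a monotone growth rule of the kind used in bootstrap percolation [12]. We then show that the growth cannot stop. This second part needs care, because fronts in discrete media are often pinned [13,14]. It adapts Caccioppoli and Cheeger estimates and the nondegeneracy idea of Alt and Caffarelli [15].

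Section II introduces the model and the fault. Section III derives a cascade criterion for arbitrary networks, and Section IV proves the collapse theorem. Section V uses networks of two-bus systems to compare it with linear stability, to test its sharpness and to obtain an explicit threshold. Section VI concludes. The geometric lemma is proved in the Appendix.

## II. The third-order model and the fault

Consider a connected network of $N\ge2$ machines. The susceptance $B_{j\ell}=B_{\ell j}$ is positive if $j\ell$ is a line and zero otherwise. Sums over $\ell$ exclude $\ell=j$. We write $B_j=\sum_\ell B_{j\ell}$, $\theta_{j\ell}=\delta_j-\delta_\ell$ and $x_j=X_j-X_j'$. Without losses and shunts, the model of Ref. [1] is

$$
\begin{aligned}
\dot\delta_j&=\omega_j,\\
M_j\dot\omega_j&=P_j-D_j\omega_j-P_j^{el},\qquad P_j^{el}=\sum_\ell B_{j\ell}E_jE_\ell\sin\theta_{j\ell},\\
T_j\dot E_j&=E_j^f-(1+x_jB_j)E_j+x_j\sum_\ell B_{j\ell}E_\ell\cos\theta_{j\ell}.
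\end{aligned}\tag{1}
$$

The constants $M_j,D_j,T_j,x_j,E_j^f$ are positive. The injections $P_j$ and the voltages $E_j$ may have either sign. Put $E_f=\max_jE_j^f$, $T_{\max}=\max_jT_j$ and

$$
\Omega_j=\frac{P_j}{D_j},\qquad b_j=\frac{E_j^f}{x_j},\qquad k_j=\frac1{x_j}+B_j,\qquad \lambda_j=\frac{x_jk_j}{T_j}.
$$

Thus $\Omega_j$ is the frequency of an uncoupled machine, and $\lambda_j$ is the relaxation rate of its voltage. Variation of constants gives

$$
|E_j(t)|\le e^{-\lambda_j(t-t_0)}|E_j(t_0)|+\frac1{k_j}\int_{t_0}^t\lambda_je^{-\lambda_j(t-t')}\Big(b_j+\sum_\ell B_{j\ell}|E_\ell|\,|\cos\theta_{j\ell}|\Big)dt'. \tag{2}
$$

Let $K$ be the matrix with diagonal entries $k_j$ and off-diagonal entries $-B_{j\ell}$. It is strictly diagonally dominant, so it is positive definite and has a nonnegative inverse. The same holds for its principal submatrices, and after its off-diagonal entries are reduced in modulus. We call this the *maximum principle*. Inequalities between vectors are meant entrywise.

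For a set $A$ of nodes, define $u^A$ by

$$
u^A_j=0\quad(j\in A),\qquad (Ku^A)_j=b_j\quad(j\notin A).
$$

This is the voltage profile of the unloaded grid with $A$ grounded. It satisfies $0\le u^A\le E_f$ and decreases as $A$ grows.

**Definition 1.** A state is *admissible* if $|E_j|\le E_f$ and $D_j|\omega_j-\Omega_j|\le B_jE_f^2$ for all $j$. A *fault* on a set $F$ of duration $t_F$ starts from an arbitrary admissible state at time $-t_F$. During $[-t_F,0]$ the voltage equations on $F$ are replaced by $E_j=0$. For $t\ge0$ all equations (1) hold again, with the original parameters.

This is an idealized short circuit that leaves no damage behind.

**Lemma 1.** *Every synchronous steady state is admissible. Admissibility is preserved in time, also during a fault. At the end of a fault,*

$$
|E_j(0)|\le u_j^F+E_fe^{-t_F/T_{\max}}\quad\text{for all }j,
$$

$$
D_j|\omega_j(0)-\Omega_j|\le B_jE_f^2e^{-D_jt_F/M_j}\quad\text{for }j\in F.
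$$

*Proof.* Wherever the voltage equation holds, the right derivative of $|E_j|$ obeys

$$
\frac{T_j}{x_j}\frac{d|E_j|}{dt}\le b_j-(K|E|)_j.
$$

This is a cooperative linear inequality, so supersolutions give upper bounds. The constant $E_f$ is a supersolution. So is $u^F+E_fe^{-(t+t_F)/T_{\max}}$ outside $F$ during the fault. In a steady state $K|E|\le b$, whence $|E|\le E_f$.

The frequency statements follow from the swing equation, since $|P_j^{el}|\le B_jE_f^2$ and since $P_j^{el}=0$ on $F$ during the fault. ∎

## III. Slipping lines and a cascade criterion

The *detuning* of a line is $\Delta_{j\ell}=|\Omega_j-\Omega_\ell|$.

**Definition 2.** A line with $\Delta_{j\ell}>0$ *slips* at time $t$ if

$$
|\omega_j-\Omega_j|+|\omega_\ell-\Omega_\ell|\le\Delta_{j\ell}/2.
$$

It *slips permanently* if it slips at all sufficiently large times.

On a slipping line $\Delta_{j\ell}/2\le|\dot\theta_{j\ell}|\le3\Delta_{j\ell}/2$. Its two ends then give each other less voltage support.

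**Lemma 2.** *If the line $j\ell$ slips throughout $[t_0,t]$, then*

$$
\int_{t_0}^t\lambda_je^{-\lambda_j(t-t')}|\cos\theta_{j\ell}|\,dt'\le\alpha_{j\ell}:=1-\frac19\exp\Big(-\frac{2\pi\max(\lambda_j,\lambda_\ell)}{\Delta_{j\ell}}\Big).
$$

*Proof.* Extend $\theta_{j\ell}$ to earlier times with constant speed, and put $p=2\pi/\Delta_{j\ell}$. In a time interval of length $p$ the angle advances by at least $\pi$. The integral of $1-|\cos\theta_{j\ell}|$ over this interval is therefore at least $2(\pi-2)/(3\Delta_{j\ell})\ge p/9$.

The exponential kernel has mass one on $(-\infty,t]$. Its integral against $1-|\cos\theta_{j\ell}|$ is at least

$$
\frac{\lambda_jp}{9}\sum_{n\ge1}e^{-n\lambda_jp}\ge\frac19e^{-\lambda_jp}.\qquad∎
$$

Let $\mathcal S$ be a set of lines with positive detuning. We obtain $K^{\mathcal S}$ from $K$ by multiplying the off-diagonal entries of each line in $\mathcal S$ by $\alpha_{j\ell}$. The diagonal is unchanged, so these lines act partly as shunts. Define

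$$
v^{\mathcal S}=(K^{\mathcal S})^{-1}b,\qquad c_j^{\mathcal S}=v_j^{\mathcal S}\sum_\ell B_{j\ell}v_\ell^{\mathcal S},
$$

$$
\Phi(\mathcal S)=\Big\{\text{lines }j\ell:\ \frac{c_j^{\mathcal S}}{D_j}+\frac{c_\ell^{\mathcal S}}{D_\ell}\le\frac{\Delta_{j\ell}}{10}\Big\}.
$$

The number $c_j^{\mathcal S}$ bounds the power that machine $j$ can exchange at the reduced voltages. By the maximum principle, $v^{\mathcal S}$ decreases as $\mathcal S$ grows. Hence $\Phi$ preserves inclusions.

**Proposition 1 (Cascade criterion).** *Let $\mathcal S_0\subseteq\Phi(\mathcal S_0)$, and put $\mathcal S_\infty=\bigcup_n\Phi^n(\mathcal S_0)$. Consider a fault on a set $F$ containing both ends of every line in $\mathcal S_0$. Let it last so long that*

$$
E_fe^{-t_F/T_{\max}}<\min_i\frac{b_i}{k_i},\qquad B_jE_f^2e^{-D_jt_F/M_j}\le\frac{D_j\Delta_{j\ell}}{20}, \tag{3}
$$

*the latter for each end $j$ of each line $j\ell\in\mathcal S_0$. Then all lines in $\mathcal S_\infty$ slip permanently, and $\limsup_{t\to\infty}|E(t)|\le v^{\mathcal S_\infty}$.*

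*Proof.* (1) *The initial lines never recover.* Write $v=v^{\mathcal S_0}$. The rows of $K^{\mathcal S_0}$ and $K$ agree outside $F$, so $v\ge u^F$. Also $v_j\ge b_j/k_j$. Lemma 1 and (3) therefore give $|E_j(0)|<2v_j$ for all $j$.

Suppose that $|E|\le2v$ on $[0,t_1]$. Then $|P_j^{el}|\le4c_j^{\mathcal S_0}$ on this interval. For $j\ell\in\mathcal S_0$ the swing equations yield

$$
|\omega_j-\Omega_j|+|\omega_\ell-\Omega_\ell|\le\frac{\Delta_{j\ell}}{10}+\frac{4\Delta_{j\ell}}{10}.
$$

Thus these lines slip on $[0,t_1]$.

If $j$ is an end of such a line, then $E_j(0)=0$, and (2) with Lemma 2 gives $|E_j(t_1)|\le2v_j-b_j/k_j$. For any other $j$, (2) bounds $|E_j(t_1)|$ by a convex combination of $|E_j(0)|$ and $2v_j-b_j/k_j$. So $|E_j|$ never reaches $2v_j$, and the lines in $\mathcal S_0$ slip for all $t\ge0$.

(2) *Slipping spreads.* Suppose that all lines in $\mathcal S$ slip permanently, and let $y_j=\limsup|E_j|$. Using (2) and Lemma 2 with large $t_0$ gives $K^{\mathcal S}y\le b$, hence $y\le v^{\mathcal S}$. The swing equation then gives

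$$
\limsup|\omega_j-\Omega_j|\le c_j^{\mathcal S}/D_j.
$$

All lines in $\Phi(\mathcal S)$ therefore slip permanently. The increasing sequence $\Phi^n(\mathcal S_0)$ reaches $\mathcal S_\infty$ after finitely many steps. ∎

## IV. Collapse of extended grids

We now give conditions under which the cascade reaches every part of the grid. Let $\mathcal B(i,r)$ be the set of nodes at graph distance at most $r$ from $i$. Let $\partial A$ be the set of nodes in $A$ with a neighbor outside $A$. Fix an integer $\kappa\ge2$ and positive reference values $B,x,D,P$. We call a line *detuned* if $\Delta_{j\ell}\ge P/D$.

- **(H1) Comparable parameters.** Every line has $B_{j\ell}\ge B$. Every node has $B_j\le\kappa B$, $x\le x_j\le\kappa x$, $E_j^f\ge E_f/\kappa$ and $D_j\ge D$.
- **(H2) Lattice-like geometry.** For all nodes $i$, all real $r>0$ and all node sets $A$,
$$
|\mathcal B(i,2r)|\le\kappa|\mathcal B(i,r)|,
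$$
$$
\min\big(|\mathcal B(i,r)\cap A|,\ |\mathcal B(i,r)\setminus A|\big)\le\kappa r\,|\partial A\cap\mathcal B(i,\kappa r)|.
$$
- **(H3) Interspersed injections.** Every node lies within distance $\kappa$ of an end of a detuned line.
- **(H4) Voltages are not much faster than the slip.** For all $j$, $\lambda_j\le\kappa P/D$.

The conditions in (H2) are volume doubling and the set form of the $L^1$ Poincaré inequality, both standard in analysis on graphs [16]. They hold for all rectangular pieces of $\mathbb Z^d$, with $\kappa$ depending only on $d$. If all damping constants equal $D$, a line is detuned exactly when $|P_j-P_\ell|\ge P$. Nothing is assumed about the inertias.

**Theorem 1 (A local fault causes global collapse).** *There is a constant $C$, depending only on $\kappa$, with the following property. Assume (H1)–(H4) and*

$$
P\ge C\,\frac{E_f^2}{x}. \tag{4}
$$

*Consider a fault on a set containing a ball of radius $C\big(1+\sqrt{BE_f^2/P}\big)$ with arbitrary center, of duration*

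$$
t_F\ge C\ln(2+xB)\,\max_j\max(T_j,M_j/D_j).
$$

*Then every detuned line of the grid slips permanently, and every machine satisfies*

$$
\limsup_{t\to\infty}|E_j|\le\frac{CE_f}{xB},\qquad \limsup_{t\to\infty}|P_j^{el}|\le\frac{CE_f^2}{x^2B}. \tag{5}
$$

For the rest of this section and in the Appendix we choose units with $B=E_f=1$. Constants depend only on $\kappa$. The first lemma lets us compare slipping lines with a grounded set.

**Lemma 3.** *Let $\mathcal S$ be a nonempty set of detuned lines. There is a vector $h$ with $0\le h\le C_0$ and $K^{\mathcal S}h\ge0$, such that $(K^{\mathcal S}h)_j\ge1$ whenever $j$ lies within distance $\kappa$ of an end of a line in $\mathcal S$.*

*Proof.* By (H4), $1-\alpha_{j\ell}\ge4\kappa a$ on detuned lines, where $a=e^{-2\pi\kappa}/(36\kappa)$. Let $d_j$ be the distance from $j$ to the set of ends of lines in $\mathcal S$. Put $\vartheta=1/(2\kappa)$ and $h_j=C_0(1-a\vartheta^{d_j})$.

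If $d_j=n\ge1$, one neighbor has distance $n-1$ and all have distance at most $n+1$. Hence

$$
(K^{\mathcal S}h)_j\ge\sum_\ell B_{j\ell}(h_j-h_\ell)\ge C_0a\,\vartheta^{n-1}(1-\vartheta)(1-\kappa\vartheta)\ge\tfrac14C_0a\,\vartheta^{n-1}.
$$

If $d_j=0$, the same sum is at least $-\kappa C_0a$. A line of $\mathcal S$ at $j$ adds $(1-\alpha_{j\ell})B_{j\ell}h_\ell\ge2\kappa C_0a$. So $C_0=4(2\kappa)^\kappa/a$ suffices. ∎

For a node set $A$ define

$$
q_j^A=b_j+\sum_\ell B_{j\ell}u_\ell^A.
$$

On $A$ this is the current drawn by the ground. Outside $A$ it equals $k_ju_j^A$. Thus

$$
Ku^A=b-q^A\mathbf 1_A. \tag{6}
$$

Given $\eta>0$, let $\Psi(A)=\{j:q_j^A\le\eta\}$. This map preserves inclusions. We call $A$ *tight* if $A\subseteq\Psi(A)$. The iterates of a tight set are increasing and tight. The next lemma, proved in the Appendix, excludes pinning.

**Lemma 4.** *Assume (H1) and (H2). There is a constant $C_1\ge1$ such that the following holds whenever $C_1/\sqrt x\le\eta\le1$. Every ball of radius $C_1/\eta$ contains a nonempty tight set $A_0$ for which some iterate $\Psi^n(A_0)$ is the whole network.*

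*Proof of Theorem 1.* We construct a set $\mathcal S_0$ of detuned lines for Proposition 1 such that $\mathcal S_\infty$ contains all detuned lines.

If $P\ge20\kappa$, take $\mathcal S_0=\emptyset$. Since $c_j^\emptyset\le\kappa$, all detuned lines belong to $\Phi(\emptyset)$.

Now let $P<20\kappa$. For $C\ge20\kappa$, (4) implies $x\ge1$, so $1\le k_j\le2\kappa$. Put

$$
C_2=(2\kappa)^{\kappa+2}+C_0,\qquad \eta^2=\frac{P}{20\kappa C_2^2}.
$$

For large $C$, Lemma 4 applies to this $\eta$. Let $\mathcal S(A)$ be the set of detuned lines with an end within distance $\kappa$ of $A$. We claim that every nonempty tight set $A$ satisfies

$$
\mathcal S(\Psi(A))\subseteq\Phi(\mathcal S(A)). \tag{7}
$$

Write $\mathcal S=\mathcal S(A)$ and take $h$ from Lemma 3. By (H3), $K^{\mathcal S}h\ge\mathbf 1_A$. Tightness and (6) give

$$
K^{\mathcal S}(u^A+\eta h)\ge Ku^A+\eta\mathbf 1_A\ge b.
$$

Hence $v^{\mathcal S}\le u^A+C_0\eta$.

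For adjacent nodes $i$ and $\ell$ we have $u_\ell^A\le q_i^A\le\max(\eta,2\kappa u_i^A)$. Moreover $u^A\le\eta$ on $\Psi(A)$. It follows that $v^{\mathcal S}\le C_2\eta$ within distance $\kappa+2$ of $\Psi(A)$. At both ends of any line in $\mathcal S(\Psi(A))$ we therefore have

$$
c_j^{\mathcal S}\le\kappa C_2^2\eta^2=P/20.
$$

This proves (7).

Take $A_0$ from Lemma 4, in a ball with the same center as the faulted ball, and let $\mathcal S_0=\mathcal S(A_0)$. Then (7) gives $\mathcal S_0\subseteq\Phi(\mathcal S_0)$. By induction it also gives $\mathcal S(\Psi^n(A_0))\subseteq\Phi^n(\mathcal S_0)$. So $\mathcal S_\infty$ contains all detuned lines. The ends of the lines in $\mathcal S_0$ lie within distance $C_1/\eta+\kappa+1$ of the center, hence in $F$ for large $C$.

In both cases the assumed duration implies (3), because

$$
\frac{b_j}{k_j}\ge\frac1{\kappa(1+\kappa^2x)},\qquad \frac{B_j}{D_j\Delta_{j\ell}}\le\frac\kappa P\le\kappa x\quad\text{on detuned lines}.
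$$

Proposition 1 shows that all detuned lines slip permanently.

Finally, apply Lemma 3 to the set $\mathcal S$ of all detuned lines. Then $K^{\mathcal S}h\ge1$ everywhere, while $b\le1/x$. Thus $v^{\mathcal S_\infty}\le v^{\mathcal S}\le C_0/x$, which gives (5). ∎

The bound (4) does not contain the line strength. That strength does enter the size of the fault and condition (H4). For fixed time constants $T$ and damping $D$, the theorem covers values of $xB$ up to order $PT/D$.

## V. Networks of two-bus systems

From now on all machines share the parameters $M,D,T,x,E_f$, and all lines have susceptance $B$. We write $s=xB$. A *cell* is a generator with injection $P>0$ joined by a line to a motor with injection $-P$. This is the two-bus system of Ref. [1] without shunts.

### A. Comparison with linear stability

When the injections sum to zero, the equilibria of (1) are the critical points of

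$$
W=\sum_j\Big[\frac{(E_j-E_f)^2}{2x}-P_j\delta_j\Big]+\frac B2\sum_{\text{lines }j\ell}\big|E_je^{i\delta_j}-E_\ell e^{i\delta_\ell}\big|^2.
$$

By Lemma 2 of Ref. [1], an equilibrium is linearly stable if the Hessian of $W$, there denoted $-\Xi$, is positive definite modulo the global phase shift. Define

$$
\mathcal P(\theta)=\frac{BE_f^2\sin\theta}{[1+s(1-\cos\theta)]^2},\qquad P_{\max}(x)=\max_\theta\mathcal P(\theta).
$$

**Lemma 5.** *For $P<P_{\max}(x)$, a cell has an equilibrium with angle $\theta^\circ\in(0,\pi/2)$ and equal voltages $E^\circ\ge3E_f/4$, at which the Hessian is positive definite modulo the phase shift. Moreover,*

$$
P_{\max}(x)\ge\frac{3\sqrt3}{8}\,\frac{s}{\sqrt{1+2s}}\,\frac{E_f^2}{x}. \tag{8}
$$

*Proof.* For fixed $\theta$, the function $W$ is strictly convex in the voltages. It is minimal when both equal $E_f/[1+s(1-\cos\theta)]$. The minimum value has derivative $\mathcal P(\theta)-P$.

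With $c=\cos\theta$, the derivative $\mathcal P'$ has the sign of $c-s(1-c)(2+c)$. This expression is negative for $c\le0$ and increasing on $[0,1]$. So the smallest positive root $\theta^\circ$ of $\mathcal P=P$ has $\mathcal P'(\theta^\circ)>0$ and $s(1-c)<c/(2+c)\le1/3$. Evaluating $\mathcal P$ at $\tan(\theta/2)=[3(1+2s)]^{-1/2}$ gives (8). ∎

**Corollary 1.** *Place a cell at each site of a rectangular piece of $\mathbb Z^d$. Tie neighboring cells generator to generator and motor to motor. Assume $T\ge[1+(2d+1)s]D/P$ and*

$$
C_d\,E_f^2/x\le P<P_{\max}(x),
$$

*where $C_d$ is a suitable constant depending only on $d$. Then the grid has a linearly stable equilibrium in which no tie carries power. Nevertheless, after a fault as in Theorem 1, the generator and motor of every cell slip permanently against each other.*

*Proof.* Put every cell in the same equilibrium from Lemma 5. The energy of each tie is then at its minimum, zero, so its Hessian is positive semidefinite. A null vector of the total Hessian must shift the phase of each cell rigidly, and the ties force these shifts to agree. This proves linear stability.

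The network is a rectangular piece of $\mathbb Z^{d+1}$, and the line inside each cell is detuned. Hence (H1)–(H4) hold with $\kappa$ depending only on $d$. ∎

By (8), the ratio of the upper to the lower end of this load interval is at least of order $\sqrt s$. Collapse can therefore spread at an arbitrarily small fraction of the linear stability limit, although every cell supplies itself.

### B. When the fault is confined

Consider a tree of cells in which every tie joins a generator to a motor. Shifting the phases of the cells gives an equilibrium with idle ties. We start from this equilibrium and apply a fault of duration $t_F\ge2M/D$ to a union $F$ of cells. We call the fault *confined* if every line between two machines outside $F$ keeps $|\theta_{j\ell}|<\pi/2$ for all time.

Let $K_F$ be the principal submatrix of $K$ outside $F$. For $j\notin F$, let $j'$ be the other machine in its cell, and put

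$$
u=u^F,\qquad z_j=\frac{P^2}{Bu_j^2u_{j'}}.
$$

**Proposition 2 (Confinement).** *Fix such a network, $F$, $M$ and $P<P_{\max}(x)$. For sufficiently small $D$, the fault is confined in each of the following cases.*

*(a) The voltages are frozen: $E_j=E^\circ$ at all times, except that $E_j=0$ on $F$ during the fault.*

*(b) The voltages obey (1) with $T\ge D^{-2}$ in per unit, and outside $F$*

$$
K_F^{-1}z\le u/64,\qquad P\le Bu_ju_{j'}/8. \tag{9}
$$

*Proof.* We use near-identity transformations, as in the method of averaging [17]. Constants may depend on the fixed data, but not on $D$, $T$ or time. Apart from the prescribed jumps, $\dot E=O(D^2)$. By admissibility, $\dot\omega=O(1)$.

Orient lines from generator to motor. Outside $F$, let $\theta^*=\arcsin[P/(BE_jE_{j'})]$ on cell lines and $\theta^*=0$ on ties. We argue by continuity, assuming the bounds

- $|\theta-\theta^*|\le\sqrt D$ and $|\omega_j|\le\sqrt D$ outside $F$;
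- $|D\omega_j-P_j|\le P/2$ on $F$ for $t\ge0$;
- $E\ge u/2$ outside $F$, in case (b).

We show that each then holds strictly. In both cases $\theta^*$ stays a fixed distance below $\pi/2$.

(1) *Removing the fast terms.* For $t\ge0$, every line with an end in $F$ has $|\dot\theta|\ge P/(4D)$. Summing over these lines, put

$$
g_j=-\sum_\ell\frac{BE_jE_\ell\cos\theta_{j\ell}}{\dot\theta_{j\ell}}=O(D),\qquad f_j=-\sum_\ell\frac{BE_jE_\ell\sin\theta_{j\ell}}{\dot\theta_{j\ell}^2}=O(D^2).
$$

During the fault put $f=g=0$. The power leaving $j$ over these lines is $\dot g_j+O(D^2)$, and $\dot f_j=g_j+O(D^3)$. Set $\tilde\omega=\omega+g/M$ and $\tilde\delta=\delta+f/M$.

On $F$ we obtain $M\dot{\tilde\omega}_j=P_j-D\tilde\omega_j+O(D^2)$. Since $t_F\ge2M/D$, it follows that $|D\omega_j-P_j|\le P/4+O(D^2)$ for $t\ge0$.

(2) *Angles outside $F$.* Let $I$ be the incidence matrix of the remaining forest, which is injective. On its lines put $\xi=\tilde\theta-\theta^*$ and

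$$
G_{j\ell}(\xi)=BE_jE_\ell\,[\sin(\theta^*_{j\ell}+\xi_{j\ell})-\sin\theta^*_{j\ell}].
$$

Then

$$
\dot\xi=I^\top\tilde\omega+O(D^2),\qquad M\dot{\tilde\omega}=-D\tilde\omega-IG+O(D^2).
$$

For a small fixed $\mu>0$, the function

$$
H=\frac M2|\tilde\omega|^2+\sum_{\text{lines}}\int_0^{\xi_{j\ell}}G_{j\ell}+\mu D\,\tilde\omega^\top IG
$$

is comparable to $|y|^2$, where $y=(\xi,\tilde\omega)$. Differentiation gives

$$
\dot H=-D|\tilde\omega|^2-\frac{\mu D}M|IG|^2+O(\mu D|\tilde\omega|^2)+O(D^2|y|)\le-cD|y|^2+C'D^2|y|.
$$

Initially $y=0$, and its jump at $t=0$ is $O(D)$. Hence $y=O(D)$. This completes case (a).

(3) *Voltages outside $F$ in case (b).* As in step (1), $\sum_{\ell\in F}B_{j\ell}E_\ell\cos\theta_{j\ell}=\dot p_j+O(D^2)$, where $p_j=O(D)$ is continuous and vanishes for $t\le0$. Also

$$
BE_{j'}(1-\cos\theta^*)\le\frac{P^2}{BE_j^2E_{j'}}\le8z_j.
$$

Thus $\tilde E=E-xp/T$ satisfies

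$$
\frac Tx\dot{\tilde E}\ge b-K_F\tilde E-8z-O(D).
$$

The vector $w=\frac34u-8K_F^{-1}z$ obeys $\frac58u\le w<E^\circ$ and $b-K_Fw-8z=b/4$. For small $D$ it is a strict subsolution. Therefore $\tilde E\ge w$ and $E>u/2$. ∎

**Corollary 2.** *There is an absolute constant $c>0$ such that, for $s\ge1$, Proposition 2(b) applies in the following situations.*

*(i) The cells form a chain, $F$ consists of any number of cells at one end, at least $\sqrt s$ machines remain, and $P\le cE_f^2/x$.*

*(ii) The cells form a complete binary tree, with each motor tied to the generators of its daughter cells. The set $F$ consists of any number of top levels, the number $n\ge1$ of remaining levels satisfies $2^n\ge s$, and $P\le c\sqrt s\,E_f^2/x$.*

*Proof.* Use units with $x=E_f=1$, so that $B=s$ and $K_F^{-1}\mathbf 1=u$. For small $c$, (8) gives $P<P_{\max}$.

(i) Number the remaining machines $1,2,\dots$ from the fault, and let $m=\lfloor\sqrt s\rfloor$. Put $w_j=j(2m+1-j)/(4s)$ for $j\le m$, and $w_j=w_m$ beyond. Then $K_Fw\le\mathbf 1$, so $u_j\ge w_j\ge\frac18\min(j/\sqrt s,1)$. Consequently $su_ju_{j'}\ge1/64$ and

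$$
z_j\le C'P^2\big(\sqrt s/j^3+1/s\big).
$$

Comparison with the Laplacian of a path grounded at one end gives $(K_F^{-1})_{j\ell}\le\ell/s$. Hence $K_F^{-1}z\le C''P^2u$, with absolute constants. This gives (9).

(ii) Let $w$ vanish on $F$ and increase by $2^{-i}/4$ across both the tie into and the line within each cell of the $i$th remaining level. Then $1/8\le w\le1/2$ outside $F$. The vector $w$ is harmonic there except at the leaves, where $(K_Fw)_j=w_j+s2^{-n}/4\le1$. Hence $u\ge1/8$ and $K_F^{-1}z\le512P^2u/s$. This gives (9). ∎

Chains satisfy (H1)–(H4) for these parameters. Part (i) therefore shows that (4) is sharp up to the constant, uniformly in $s\ge1$. Part (ii) shows that the geometric assumption cannot be dropped. Proposition 2(a) shows that the collapse is caused by the voltage dynamics: a weakly damped chain that confines the fault at frozen voltages collapses under the conditions of Theorem 1, however large the finite time constant $T$ is.

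### C. An explicit threshold for rings

The constant in Theorem 1 is large. On a weakly damped ring we can give an explicit threshold, and a disturbance of one machine suffices. Let $N\ge4$ be even and $P_j=(-1)^jP$. Define $\rho\in(0,1)$ and $P_c$ by

$$
s=\frac{\rho}{(1-\rho)^2},\qquad P_c=\rho(1+\rho)\frac{E_f^2}{x}.
$$

The *gap* of a line is $h=D(\omega_{\rm generator}-\omega_{\rm motor})$.

**Proposition 3.** *Let $P>P_c$ and $h_0>0$. There is $D_0>0$, depending on the other parameters but not on $N$, such that the following holds for $D\le D_0$. Suppose that one line has gap at least $h_0$ in an admissible initial state. Then the lines whose gap is eventually at least $P-P_c$ cut the ring into arcs. Each arc has an odd number of machines, at most $P/(P-P_c)$. In particular, all arcs are single machines if $P>3P_c/2$.*

*Proof.* Put $g=P-P_c$ and $\nu_j=D\omega_j$. Fix a small $\gamma\le\min(g/8,h_0/2)$. The quantities $\nu_j$, $\dot\omega_j$ and $\dot E_j$ are bounded independently of $N$ and $D$. Error constants below may depend on $\gamma$.

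(1) *A line with a gap limits the power at its ends.* Let $\tau$ be a large integer, and suppose that $|h(t)|\ge\gamma$ on a line $j\ell$ at a time $t\ge\tau$. For small $D$ we have $|\dot\theta_{j\ell}|\ge\gamma/(2D)$ on $[t-\tau,t+1]$. Integration by parts writes each of $E_\ell\cos\theta_{j\ell}$, $E_j\cos\theta_{j\ell}$ and $E_jE_\ell\sin\theta_{j\ell}$ in the form $\dot p+O(D)$, with $p=O(D)$. After a change of $O(D)$ in $E_j$ and $E_\ell$, the voltage equations therefore hold up to $O(D)$ with the cosine terms of this line deleted.

Number the machines $1,\dots,N$, starting at either end of the line and moving away from it. The profile $w_n=E_f(1-\rho^n)$ satisfies $w_0=0$ and

$$
(1+2s)w_n-s(w_{n-1}+w_{n+1})=E_f.
$$

Comparison as in Lemma 1 gives $|E_n|\le w_n+2E_fe^{-\tau/T}+O(D)$ on $[t,t+1]$. Note that $Bw_1w_2=P_c$. Choose $\tau$ large and then $D_0$ small. The mean flow on the line over $[t,t+1]$ is then at most $\gamma$ in modulus, and at both ends

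$$
\Big|\int_t^{t+1}P_j^{el}\,dt'\Big|\le P_c+\gamma. \tag{10}
$$

(2) *Each line breaks or stays nearly locked.* If $t\ge\tau$ and $|h(t)|\ge\gamma$, then (10) and the swing equations give

$$
h(t+1)-h(t)\ge\frac DM\,[2g-3\gamma-h(t)].
$$

If $h\ge\gamma$ at some integer time $t\ge\tau$, this persists at integer times, and eventually $h\ge g$ at all times. We call such a line *broken*. On every other line the same inequality shows that eventually $|h|\le2\gamma$. The initially disturbed line is broken, since its gap changes by $O(D\tau)$ before time $\tau$.

(3) *Long arcs cannot survive.* Consider an arc of $n$ machines between consecutive broken lines, which may coincide. Number its machines from one end. Let bars denote limits of time averages along a common subsequence. Then $\bar\nu_j=P_j-\bar P_j^{el}$, so (10) gives $|\bar\nu_1|\ge g-\gamma$. Adjacent values within the arc differ by at most $2\gamma$. For $n'\le n$ this yields

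$$
\Big|\sum_{j\le n'}\bar\nu_j\Big|\ge n'g-n'^2\gamma.
$$

Internal flows cancel in the sum, so its modulus is at most $P+2BE_f^2$. Fix an integer $n_1$ with $n_1g>P+2BE_f^2$. For small $\gamma$ we conclude that $n<n_1$.

For $n'=n$ both boundary lines are broken, so

$$
ng\le\Big|\sum_{j\le n}P_j\Big|+(n_1^2+2)\gamma.
$$

Only finitely many $n$ are possible. For small $\gamma$ this therefore implies $ng\le|\sum_{j\le n}P_j|$. The right-hand side is $P$ for odd $n$ and zero for even $n$. ∎

The threshold $P_c$ lies inside the linearly stable range for every $s>0$. To see this, divide the local terms of $W$ equally between the two lines at each machine. The ring energy becomes a sum of cell energies with parameters $2x$ and $P/2$. By Lemma 5 there is a linearly stable equilibrium for all $P<2P_{\max}(2x)$, and

$$
2P_{\max}(2x)\ge\frac{3\sqrt3}{4}\,\frac{\rho}{1-\rho^2}\,\frac{E_f^2}{x}>P_c.
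$$

The last step uses $(1+\rho)(1-\rho^2)\le32/27<3\sqrt3/4$. For $x=B=E_f=1$, for example, linear stability and Proposition 3 both apply throughout $0.53\le P\le0.62$.

## VI. Conclusion and outlook

The coupling of angles and voltages opens a route to instability that linearization does not detect. Under (H1)–(H4) and above a load of order $E_f^2/(X-X')$, a temporary local fault destroys synchronism throughout a grid of any size. This order cannot be improved in general. The same fault can be confined when the voltages are frozen or when the network branches exponentially.

The results concern an idealized, unprotected grid. The fault must last several relaxation times, the constant in Theorem 1 has not been optimized, and confinement has been proved only for particular trees with damping that may depend on their size. Proposition 3 gives a sufficient threshold, which need not be exact. The exact threshold and the speed of the collapse front remain open. That speed would indicate how quickly voltage regulators and out-of-step relays must act to stop the front.

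## Appendix: Proof of Lemma 4

Put $\sigma=\eta/C_1$ and $R=1/\sigma\ge C_1$. Then $b_j\le1/x_j\le\sigma^2$ and $k_j\le2\kappa$. Write $Q(f)=f^\top Kf$ and $V(i,r)=|\mathcal B(i,r)|$. Constants $C'$ depend only on $\kappa$. We choose $C_1$ last.

By volume doubling, for each $a\in(0,1]$ there is $w(a)>0$, depending only on $a$ and $\kappa$, such that

$$
V(j,ar)\ge w(a)V(i,r)\qquad\text{for }j\in\mathcal B(i,r). \tag{A1}
$$

**Step 1: Two inequalities.** For $r\ge4$ define the cutoff

$$
\chi_{i,r}(j)=\min\{1,\max\{0,\,3-4\,\mathrm{dist}(i,j)/r\}\}.
$$

It equals one on $\mathcal B(i,r/2)$ and changes by at most $4/r$ across a line. Its support and all neighbors of its support lie in $\mathcal B(i,r)$. For $u=u^A$, with any set $A$, expansion gives

$$
Q(\chi u)=\sum_j\chi_j^2b_ju_j+\sum_{\text{lines}}B_{j\ell}u_ju_\ell(\chi_j-\chi_\ell)^2.
$$

Hence

$$
Q(\chi_{i,r}u)\le\sigma^2\sum_{\mathcal B(i,r)}u_j+\frac{8\kappa}{r^2}\sum_{\mathcal B(i,r)}u_j^2. \tag{A2}
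$$

We call $u$ *small at $(i,r)$* if $\sum_{\mathcal B(i,r)}u_j^2\le(\sigma r)^2V(i,r)$. This is automatic for $r=R$, since $u\le1$. For $4\le r\le R$, smallness and (A2) imply

$$
Q(\chi_{i,r}u)\le9\kappa\sigma^2V(i,r). \tag{A3}
$$

Next, suppose that $f$ is supported on a set $U$ with $|U|\le V(j,r)/2$ for all $j\in U$. Then

$$
\sum_jf_j^2\le C'r^2Q(f). \tag{A4}
$$

To prove this, let $U'\subseteq U$ and choose a maximal subset of $U'$ with mutual distances greater than $r$. The balls of radius $r$ about its points cover $U'$. The balls of radius $r/2$ are disjoint, so by (A1) those of radius $\kappa r$ have bounded overlap. Applying (H2) in each ball and summing gives $|U'|\le C'r|\partial U'|$. Integrating this over the level sets of $f^2$ yields

$$
\sum_jf_j^2\le C'r\sum_{\text{lines}}|f_j^2-f_\ell^2|\le C'r\,Q(f)^{1/2}\Big(2\kappa\sum_jf_j^2\Big)^{1/2},
$$

which is (A4).

**Step 2: A tight set.** Let $o$ be the center of the given ball. Start with $A=\mathcal B(o,R/2)$. As long as some $j\in A$ has $q_j^A>\eta$, delete one such node. The final set $A_0$ is tight.

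To count the deletions, let $J(A)$ be the minimum of $Q(f)/2-b^\top f$ over all $f$ vanishing on $A$. It is attained at $u^A$. By (6), varying the $j$th coordinate alone shows that deleting $j$ lowers $J$ by at least $(q_j^A)^2/(2k_j)\ge\eta^2/(4\kappa)$. On the other hand, the test vector $(1-\chi_{o,R})u^\emptyset$ and (A3) give

$$
J(\mathcal B(o,R/2))-J(\emptyset)\le\tfrac12Q(\chi_{o,R}u^\emptyset)\le\tfrac92\kappa\sigma^2V(o,R).
$$

Therefore

$$
|\mathcal B(o,R/2)\setminus A_0|\le18\kappa^2C_1^{-2}V(o,R). \tag{A5}
$$

From now on let $A=\bigcup_n\Psi^n(A_0)$ and $u=u^A$. Since $\Psi(A)=A$, we have

$$
u_j>\frac{\eta}{2\kappa}\qquad\text{for }j\notin A. \tag{A6}
$$

We must show that $A$ contains every node. Put

$$
m=8\kappa,\qquad \beta=\tfrac12w(m^{-2}),\qquad \zeta=10\kappa^2/C_1,
$$

and require $C_1\ge m$ and $\zeta<\beta$. For $8\le r\le R$, call the pair $(i,r)$ *good* if $u$ is small at $(i,r)$ and $|A\cap\mathcal B(i,2r/m)|\ge\beta V(i,r)$. For large $C_1$, (A1) and (A5) show that $A_0$ is nonempty and that $(o,R)$ is good.

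**Step 3: Near a good pair, almost every node lies in $A$.** We claim that a good pair satisfies

$$
|\mathcal B(i,2r/m)\setminus A|\le\zeta V(i,r). \tag{A7}
$$

Let $\psi=\chi_{i,r/2}$. Then $Q(\psi)\le33\kappa V(i,r)/r^2$. The cutoff $\chi_{i,r}$ equals one on the support of $\psi$ and on its neighbors. The Cauchy–Schwarz inequality and (A3) thus give

$$
\psi^\top Ku=\psi^\top K(\chi_{i,r}u)\ge-\frac{18\kappa\sigma}{r}V(i,r).
$$

By (A6), every $j\in\partial A$ has $q_j^A>\eta/(2\kappa)$. So (6) gives

$$
\psi^\top Ku\le\sigma^2V(i,r)-\frac\eta{2\kappa}\,|\partial A\cap\mathcal B(i,r/4)|.
$$

Since $\sigma\le1/r$, we obtain

$$
|\partial A\cap\mathcal B(i,r/4)|\le\frac{38\kappa^2}{C_1r}V(i,r).
$$

Apply (H2) with radius $2r/m=r/(4\kappa)$. Either $A$ or its complement has at most $\zeta V(i,r)$ nodes in that ball. Goodness and $\zeta<\beta$ exclude the first alternative, which proves (A7).

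By (A1), the ball $\mathcal B(i,r/m^2)$ has at least $2\beta V(i,r)$ nodes. Hence (A7) also implies

$$
|A\cap\mathcal B(i,r/m^2)|\ge\tfrac12V(i,r/m^2). \tag{A8}
$$

**Step 4: Goodness spreads through the network.** Let $(i,R)$ be good, and let $i'$ be a neighbor of $i$. The ball $\mathcal B(i,R/m^2)$ lies in $\mathcal B(i',2R/m)$. By (A8) and (A1), it contains at least $\beta V(i',R)$ nodes of $A$. Smallness is automatic at radius $R$, so $(i',R)$ is good. Since the network is connected, $(i,R)$ is good for every $i$.

**Step 5: Goodness passes to smaller radii.** Fix a small $a\le1/(8m)$, depending only on $\kappa$. Then take $C_1$ so large that $\zeta\le w(a)/2$. Let $(i,r)$ be good, and put $U=\mathcal B(i,2r/m)\setminus A$. By (A7) and (A1),

$$
|U|\le\tfrac12V(j,ar)\qquad\text{for all }j\in U.
$$

If $ar<1$, these balls are single nodes. Then $U$ is empty, and $i\in A$.

If $ar\ge1$, the vector $f=\chi_{i,2r/m}u$ is supported on $U$. Inequality (A2) and smallness at $(i,r)$ give $Q(f)\le3\kappa m^2\sigma^2V(i,r)$. Using (A4) with radius $ar$, we find

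$$
\sum_{\mathcal B(i,r/m)}u_j^2\le C'a^2(\sigma r)^2V(i,r)\le(\sigma r/m)^2V(i,r/m).
$$

The last inequality holds by (A1) once $a$ is small enough, independently of $C_1$. So $u$ is small at $(i,r/m)$. The density condition at this radius follows from (A8), and $r/m\ge8$. Hence $(i,r/m)$ is good.

Starting from $(i,R)$ and repeatedly dividing the radius by $m$, we reach a good pair with $ar<1$. Thus $i\in A$ for every node $i$. ∎
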